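# On the exact least-norm step in the modified superquadratic method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized equations, Least-norm steps, Pseudo-Lipschitz mappings, Quadratic forms, Reflexive spaces.

**2020 AMS:** 49J53, 65J15, 46B20, 41A65

## Abstract

The modified superquadratic method of Rashid and Ali solves $0\in f(x)+\mathcal F(x)$ by steps that satisfy a second-order model and are at most $\eta$ times longer than necessary. The method is formulated for $\eta\ge1$, but its convergence theorem assumes $\eta>1$. We determine the real Banach spaces $X$ in which the local theorem extends to $\eta=1$ for all $\mathcal F$ with closed convex graph. This happens if and only if $X$ is reflexive and $\|\cdot\|^2+P$ is weakly sequentially lower semicontinuous for every quadratic form $P$ of sufficiently small norm. Thus the extension holds in $\ell^q$ for all $1<q<\infty$, but in $L^q(0,1)$ only for $1<q\le2$. For each $2<q<\infty$ we construct a regular scalar $C^3$ equation on $L^q$ for which no step with $\eta=1$ exists at any non-solution point near a given solution.

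## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $f$ be a twice Fréchet differentiable map from an open set $\Omega\subseteq X$ to $Y$, and let $\mathcal F:X\rightrightarrows Y$ have closed graph. We consider Robinson's generalized equation [16]

$$0\in f(x)+\mathcal F(x).\tag{1.1}$$

The graph of $\mathcal F$ is convex when (1.1) represents equations, inequalities or convex conic constraints.

Dontchev [4] proved that Newton's method for (1.1) has quadratically convergent sequences under a pseudo-Lipschitz hypothesis. Geoffroy and Piétrus [6] obtained a higher order by taking steps in

$$\mathcal D(x):=\Big\{d\in X:\ 0\in f(x)+\nabla f(x)d+\tfrac12\nabla^2f(x)d^2+\mathcal F(x+d)\Big\}.$$

To make every generated sequence converge, Rashid and Ali [13] restricted the length of the step, as had been done for the linear model in [14].

**Algorithm 1 (the modified superquadratic method [13]).**

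- Step 0. Fix $\eta\ge1$ and $x_0\in X$, and let $k=0$.
- Step 1. Terminate if $0\in\mathcal D(x_k)$.
- Step 2. Find $d_k\in\mathcal D(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal D(x_k))$.
- Step 3. Let $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 1.

Suppose that $\nabla^2f$ is $p$-Hölder continuous and $(f+\mathcal F)^{-1}$ is pseudo-Lipschitz at a solution. Then the method converges locally with order $2+p$, provided that $\eta>1$ [13, Corollary 3.4]. We ask when the remaining value $\eta=1$ can be included. For this value Step 2 requires an element of least norm in $\mathcal D(x)$.

Without a restriction on $\mathcal F$, such an element is guaranteed only in finite dimensions (Remark 3.6). We therefore assume that the graph of $\mathcal F$ is convex. For the linear model the answer is then classical. The steps form a closed convex set, so reflexivity suffices, as in Robinson's method for cone inclusions [15]. It is also necessary, by James's theorem [8]. For the quadratic model, however, $\mathcal D(x)$ need not be weakly closed, even if $\mathcal F=\{0\}$ and $Y=\mathbb R$.

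The closest earlier results concern nearest points in nonconvex sets. In Hilbert space, local existence for regular smooth constraint systems belongs to the theory of prox-regular sets; see Shapiro [18], Poliquin, Rockafellar and Thibault [12], and Adly, Nacry and Thibault [1]. Bernard, Thibault and Zlateva [3] studied prox-regularity in uniformly convex spaces. In such spaces, a fixed nonempty closed set contains a nearest point to every point of a residual set (Stechkin [20], extended by Lau [10]). We know of no earlier necessary and sufficient condition on the space for the present problem.

Our main results are the following.

- The local convergence theorem holds with $\eta=1$ for all $\mathcal F$ with closed convex graph if and only if $X$ is reflexive and has property (Q) of Definition 2.3 (Theorems 3.2 and 3.4). If $X$ has the approximation property, the condition is necessary already for $C^\infty$ equations.
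- Uniform convexity is not sufficient, even for generic starting points. In $L^q$, $2<q<\infty$, Step 2 can be impossible at every non-solution point near a regular solution of one scalar $C^3$ equation (Theorem 3.7). This is compatible with Stechkin's theorem because the model moves with the starting point.

Section 2 collects definitions and known results. Section 3 contains the characterization and the examples, and Section 4 summarizes them.

## 2. Preliminary results

We write $\mathbb B(x,r)$ for a closed ball and $\rightharpoonup$ for weak convergence. A *quadratic form* is a function $P(x)=\hat P(x,x)$, where $\hat P$ is a bounded symmetric bilinear form on $X$. We put $\|P\|:=\|\hat P\|$.

**Definition 2.1.** A mapping $\Gamma:Y\rightrightarrows X$ with $\bar x\in\Gamma(0)$ is *pseudo-Lipschitz* around $(0,\bar x)$ if there are $b,M>0$ with the following property. For $y,y'\in\mathbb B(0,b)$ and $u\in\Gamma(y)\cap\mathbb B(\bar x,b)$, some $u'\in\Gamma(y')$ satisfies $\|u-u'\|\le M\|y-y'\|$.

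**Definition 2.2.** Fix $p\in(0,1]$. We call $(f,\mathcal F,\bar x)$ a *regular problem* on $X$ if $\bar x$ solves (1.1), $\mathcal F$ has closed graph, $(f+\mathcal F)^{-1}$ is pseudo-Lipschitz around $(0,\bar x)$, and for some $L>0$,

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|^p\quad\text{for all }x,x'\text{ near }\bar x.$$

The regularity hypothesis of [13] is equivalent to this one by [13, Lemma 3.1]. That paper also assumes that $\mathcal F$ has nonempty values near $\bar x$ and that $\operatorname{dist}(0,f(x)+\mathcal F(x))\to0$ as $x\to\bar x$. Our positive result does not need these two assumptions, and all our counterexamples satisfy them.

**Definition 2.3.** The space $X$ has *property* (Q) if there is $c>0$ such that $\|\cdot\|^2+P$ is weakly sequentially lower semicontinuous for every quadratic form $P$ with $\|P\|\le c$.

If $u_n\rightharpoonup0$, then $P(\xi+u_n)-P(\xi)-P(u_n)\to0$. Hence $\|\cdot\|^2-P$ fails to be weakly sequentially lower semicontinuous exactly when there are $\xi\in X$ and $u_n\rightharpoonup0$ with

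$$\lim_n\|\xi+u_n\|^2-\|\xi\|^2<\lim_nP(u_n).\tag{2.1}$$

In this form (Q) resembles asymptotic uniform convexity [9], with weakly null sequences measured by quadratic forms instead of the norm.

**Lemma 2.4** (Simons [19]). *Let $(h_m)$ be a uniformly bounded sequence of real functions on a nonempty set $K$. Suppose that $\sum\lambda_mh_m$ attains its supremum on $K$ whenever $\lambda_m\ge0$ and $\sum\lambda_m=1$. Then*

$$\sup_K\limsup_m h_m\ \ge\ \inf\Big\{\sup_Kh:\ h\in\operatorname{conv}\{h_m\}\Big\}.$$

**Lemma 2.5.**

(a) (James [8]) *On a nonreflexive Banach space, some bounded linear functional does not attain its norm.*

(b) (Grothendieck; see [17, Chapter 5]) *A reflexive space with the approximation property has the metric approximation property. In particular, for each separable subspace $Z$ there are finite-rank operators $S_m$ on the whole space with $\|S_m\|\le1$ and $S_mu\to u$ for all $u\in Z$.*

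(c) (Pitt; see [11, Section 2.c]) *For $1\le r<q<\infty$, every bounded operator from $\ell^q$ to $\ell^r$ is compact.*

(d) (Ball, Carlen and Lieb [2]) *For $1<q\le2$, the spaces $L^q(\mu)$ and the Schatten class $S^q$ satisfy*

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(q-1)\|y\|^2.$$

## 3. Convergence analysis for $\eta=1$

For $x\in\Omega$ put

$$f_x(u):=f(x)+\nabla f(x)(u-x)+\tfrac12\nabla^2f(x)(u-x)^2,\qquad T_x:=f_x+\mathcal F,\qquad\rho(x):=\operatorname{dist}(0,\mathcal D(x)).$$

The set $\mathcal D(x)=T_x^{-1}(0)-x$ is closed. The next lemma is a standard Lyusternik–Graves argument; compare [5, Chapter 5] and [13, Lemma 3.2].

**Lemma 3.1.** *For every regular problem there are $a,\kappa>0$ such that the following hold for all $x\in\mathbb B(\bar x,a)$.*

(a) *If $u\in\mathbb B(\bar x,a)$, $y\in T_x(u)$ and $\kappa\|y\|\le a$, then $\operatorname{dist}(u,T_x^{-1}(0))\le\kappa\|y\|$.*

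(b) *$\rho(x)\le2\|x-\bar x\|$. In particular, $\mathcal D(x)\ne\emptyset$.*

(c) *If $d\in\mathcal D(x)$ and $x+d\in\mathbb B(\bar x,a)$, then $\rho(x+d)\le\kappa L\|d\|^{2+p}\le\|d\|/4$.*

*Proof.* Take $b,M$ from Definition 2.1 for $\Gamma=(f+\mathcal F)^{-1}$, and let $\kappa=2M$. Choose $a$ so that the Hölder condition holds on $\mathbb B(\bar x,2a)$ and

$$2a\le b,\qquad4a\le\kappa b,\qquad\kappa L(3a)^{1+p}\le\tfrac14.$$

On $\mathbb B(\bar x,2a)$ the remainder $\Theta_x=f-f_x$ satisfies

$$\|\Theta_x(u)\|\le L\|u-x\|^{2+p},\qquad\|\nabla\Theta_x(u)\|\le L\|u-x\|^{1+p}.$$

So it is bounded there by $3a/\kappa$ and is $1/\kappa$-Lipschitz.

In (a), we have $u_0:=u\in\Gamma(y+\Theta_x(u_0))$. Choose successively $u_{i+1}\in\Gamma(\Theta_x(u_i))$ with $\|u_1-u_0\|\le M\|y\|$ and

$$\|u_{i+1}-u_i\|\le M\|\Theta_x(u_i)-\Theta_x(u_{i-1})\|\le\tfrac12\|u_i-u_{i-1}\|\qquad(i\ge1).$$

These points stay within $\kappa\|y\|\le a$ of $u$, so each choice is possible. Their limit belongs to $T_x^{-1}(0)$, because $\mathcal F$ has closed graph.

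For (b), apply (a) to $-\Theta_x(\bar x)\in T_x(\bar x)$. For (c), apply it to $\Theta_x(x+d)\in T_{x+d}(x+d)$. ∎

### 3.1. Existence of steps and superquadratic convergence

**Theorem 3.2.** *Let $X$ be reflexive with property* (Q), *and let $(f,\mathcal F,\bar x)$ be a regular problem on $X$ in which $\mathcal F$ has convex graph. Then $\mathcal D(x)$ has an element of least norm for all $x$ near $\bar x$.*

*Moreover, there are $\delta,C>0$ such that Algorithm 1 with $\eta=1$ and $x_0\in\mathbb B(\bar x,\delta)$ is well defined. Each run either terminates at a solution or converges to a solution $x^\ast$ with*

$$\|x_{k+1}-x^\ast\|\le C\|x_k-x^\ast\|^{2+p}.$$

*Proof.* Let $\beta>0$ bound $\frac12\|\nabla^2f\|$ on $\mathbb B(\bar x,a)$, and put $a'=\min\{a/4,\ c/(8\kappa\beta)\}$. Fix $x\in\mathbb B(\bar x,a')$, so that $\rho:=\rho(x)\le2a'$. By reflexivity there are $d_n\in\mathcal D(x)$ with $\|d_n\|\to\rho$ and $d_n\rightharpoonup d$. Then $\|d\|\le\rho$, and the number $\gamma:=\beta(\rho^2-\|d\|^2)/c$ satisfies

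$$\kappa\gamma\le\frac{2\kappa\beta\rho}{c}(\rho-\|d\|)\le\tfrac12(\rho-\|d\|)<a.\tag{3.1}$$

For a unit functional $y^\ast\in Y^\ast$, apply (Q) to the form $v\mapsto\frac{c}{2\beta}y^\ast(\nabla^2f(x)v^2)$. Since the affine part of $f_x$ is weakly continuous, we obtain

$$\limsup_n y^\ast\big(f_x(x+d)-f_x(x+d_n)\big)\le\gamma\|y^\ast\|\quad\text{for all }y^\ast\in Y^\ast.\tag{3.2}$$

We claim that, for each $\varepsilon>0$, the graph of $\mathcal F$ meets the open convex set

$$\{(u,v):\ \|u-x-d\|<\varepsilon,\ \ \|v+f_x(x+d)\|<\gamma+\varepsilon\}.$$

Otherwise a nonzero pair $(u^\ast,y^\ast)$ separates the two sets. The graph contains $(x+d_n,-f_x(x+d_n))$, so

$$u^\ast(d_n-d)+y^\ast\big(f_x(x+d)-f_x(x+d_n)\big)\ge\varepsilon\|u^\ast\|+(\gamma+\varepsilon)\|y^\ast\|$$

for all $n$. This contradicts (3.2) and proves the claim.

Thus there are $u_\varepsilon\to x+d$ and $y_\varepsilon\in T_x(u_\varepsilon)$ with $\limsup_{\varepsilon\to0}\|y_\varepsilon\|\le\gamma$. Since $\|x+d-\bar x\|\le3a'<a$, Lemma 3.1(a) applies for small $\varepsilon$. Together with (3.1) it gives

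$$\rho-\|d\|\le\operatorname{dist}(d,\mathcal D(x))\le\kappa\gamma\le\tfrac12(\rho-\|d\|).$$

Hence $\|d\|=\rho$ and $d\in\mathcal D(x)$.

Now let $\delta=a'/5$ and consider a run from $x_0\in\mathbb B(\bar x,\delta)$. By Lemma 3.1(b),(c) and induction, its iterates stay in $\mathbb B(\bar x,a')$ and its steps exist and satisfy

$$\|d_0\|\le2\delta,\qquad\|d_{k+1}\|\le\kappa L\|d_k\|^{2+p}\le\tfrac14\|d_k\|.$$

The run terminates only at a solution. An infinite run converges to a point $x^\ast$, which solves (1.1) because $-f_{x_k}(x_{k+1})\in\mathcal F(x_{k+1})$ and the graph is closed. Finally,

$$\|x_{k+1}-x^\ast\|\le\tfrac43\|d_{k+1}\|\le\tfrac13\|d_k\|.$$

So $\|d_k\|\le\frac32\|x_k-x^\ast\|$, and $C=5\kappa L$ works. ∎

### 3.2. Necessity of the condition

A failure of weak lower semicontinuity does not by itself prevent an infimum from being attained. We obtain non-attainment from Lemma 2.4, as in the usual proof of James's theorem for separable spaces. The approximation property plays the role it has in results of Holub [7] on norm-attaining operators. There is a further difficulty here: the points $\xi$ in (2.1) may have no convergent subsequence as $\|P\|\to0$, yet they must all be used in one problem. The next lemma provides a subspace and a functional that serve for all of them.

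**Lemma 3.3.** *Let $X$ be reflexive and fail* (Q). *Then there are a closed subspace $Z$ with $\dim Z\ge2$, a unit vector $w\in Z$ and $\ell\in X^\ast$ with $\ell(w)=1$, with the following property. For every $\varepsilon>0$ there exist*

- *a unit vector $\xi\in X$ and a number $R\in(1,2)$,*
- *a polynomial $\psi:X\to\mathbb R$ of degree at most two whose homogeneous parts have norm at most $\varepsilon$,*
- *a seminorm $g\le\varepsilon\|\cdot\|$ on $X$,*

*such that $h:=\ell+\psi-g$ and $K:=\{u\in Z:\|\xi+u\|\le R\}$ satisfy*

$$h<0\ \text{ on }K,\qquad\sup_Kh=0.\tag{3.3}$$

*If $X$ has the approximation property, one can take $g=0$.*

*Proof.* **Step 1: normalization.** There are forms $P_j$ with $\|P_j\|\le1/(8j)$, points $\xi_j$ and weakly null sequences $(u^j_n)_n$ satisfying (2.1). Put

$$A_j=\lim_n\|\xi_j+u_n^j\|,\qquad\delta_j=\lim_nP_j(u_n^j).$$

Since $\|\xi_j\|\le A_j$, we have $\limsup_n\|u_n^j\|\le2A_j$, and therefore

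$$0\le A_j^2-\|\xi_j\|^2<\delta_j\le A_j^2/2.$$

Thus $\xi_j\ne0$, and we may rescale so that $\|\xi_j\|=1$. Then $A_j<\sqrt2$ and $A_j-1<\delta_j$. Choose $R_j\in(A_j,2)$ with $R_j-1<\delta_j$, and a unit functional $\xi_j^\ast$ with $\xi_j^\ast(\xi_j)=1$. After passing to a subsequence, $\xi_j^\ast\rightharpoonup\xi_\infty^\ast$.

**Step 2: a common subspace.** Start with $E_0=\{0\}$ and $W_0=\ker\xi_\infty^\ast$. Suppose that we have a finite-dimensional subspace $E_{k-1}\subseteq W_0$ and a closed subspace $W_{k-1}\subseteq W_0$ of finite codimension. Choose $i_k\ge k$ with $\|\xi^\ast_{i_k}|_{E_{k-1}}\|\le1/k$. Also choose finitely many unit functionals that norm $E_{k-1}$ up to a factor $2$. Let $W_k$ be the intersection of their kernels with $W_{k-1}\cap\ker\xi^\ast_{i_k}$. Then

$$|\xi^\ast_{i_k}(v+v')|\le\frac{\|v\|}k\le\frac2k\|v+v'\|\qquad(v\in E_{k-1},\ v'\in W_k).\tag{3.4}$$

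Weakly null sequences tend to zero in the finite-dimensional space $X/W_k$. So for each $j\le k$ there is $e_k^j\in W_k$ within $1/k$ of some $u_n^j$ with $n\ge k$. Put $E_k=E_{k-1}+\operatorname{span}\{e_k^j:j\le k\}$.

Let $E$ be the closure of $\bigcup_lE_l$. This union lies in $E_{k-1}+W_k$ for every $k$, so (3.4) gives $\|\xi^\ast_{i_k}|_E\|\le2/k$. Replace $(u_n^j)_n$ by the weakly null sequence $(e_k^j)_{k\ge j}$. This does not change $A_j$ or $\delta_j$, and now $u_n^j\in E$. In particular $E\ne\{0\}$.

The numbers $\gamma_j=\|P_j\|+\|\xi_j^\ast|_E\|$ are positive and have infimum zero. By the uniform boundedness principle there is a unit vector $w$ with

$$\sup_j\ \xi_j^\ast(w)/\gamma_j=+\infty.\tag{3.5}$$

Necessarily $w\notin E$. Let $Z=E+\mathbb Rw$, which is closed and separable. Choose $\ell\in X^\ast$ with $\ell|_E=0$ and $\ell(w)=1$.

**Step 3: non-attainment.** Fix $j$ with $\omega:=\xi_j^\ast(w)>0$, and drop the index $j$. The set $K$ lies in $\mathbb B(0,3)$ and contains $0$ and all $u_n$ with large $n$. Also $\xi^\ast\le R-1$ on $K$.

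Choose unit functionals $z_i^\ast\in X^\ast$ with $\sup_i|z_i^\ast(u)|=\|u\|$ on $Z$, and put

$$P^{(m)}=P,\qquad g_m=3\|P\|\max_{i\le m}|z_i^\ast|.$$

If $X$ has the approximation property, use instead $P^{(m)}=P\circ(I-S_m)$ and $g_m=0$, with $S_m$ from Lemma 2.5(b). In either case the functions $h_m=\xi^\ast+P^{(m)}-g_m$ are uniformly bounded on $K$ and satisfy

$$\limsup_mh_m(u)\le\xi^\ast(u)\le R-1\quad(u\in K),\qquad\lim_nh_m(u_n)=\delta\quad(m\ge1).$$

Every finite convex combination of the $h_m$ therefore has supremum at least $\delta>R-1$ on $K$. By Lemma 2.4, some countable convex combination $\xi^\ast+\tilde P-\tilde g$ does not attain its supremum $\mu$ on $K$. Here $\tilde P$ is a quadratic form with $\|\tilde P\|\le4\|P\|$, and $\tilde g\le3\|P\|\,\|\cdot\|$ is a seminorm. Since $R-1<\delta\le9\|P\|$, we have $0\le\mu\le45\|P\|$.

For $u\in Z$ we have $u-\ell(u)w\in E$, so

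$$|\xi^\ast(u)-\omega\ell(u)|\le\gamma(1+\|\ell\|)\|u\|.$$

Let $\nu\in X^\ast$ be a norm-preserving extension of $(\xi^\ast-\omega\ell)|_Z$, and define

$$\psi=(\nu+\tilde P-\mu)/\omega,\qquad g=\tilde g/\omega.$$

On $Z$ we have $\omega h=\xi^\ast+\tilde P-\tilde g-\mu$, which gives (3.3). The required bounds hold with $\varepsilon=\max\{45,1+\|\ell\|\}\,\gamma/\omega$. By (3.5), a suitable choice of $j$ makes this number arbitrarily small. ∎

**Theorem 3.4.** *Suppose that $X$ is not reflexive or fails* (Q). *Then there are a regular problem $(f,\mathcal F,0)$ on $X$, with $f$ of class $C^\infty$ and $\mathcal F$ of convex graph, and points $x_j\to0$ such that no $\mathcal D(x_j)$ has an element of least norm. If $X$ is not reflexive or has the approximation property, one can take $\mathcal F=\{0\}$.*

*Proof.* If $X$ is not reflexive, let $f$ be a functional from Lemma 2.5(a) and let $\mathcal F=\{0\}$. Then $\mathcal D(x)=\{d:f(d)=-f(x)\}$ has no element of least norm when $f(x)\ne0$.

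Now let $X$ be reflexive, and take $Z,w,\ell$ from Lemma 3.3. Choose a unit vector $e\in Z\cap\ker\ell$ and a unit functional $e^\ast$ with $e^\ast(e)=1$. For $j\ge1$ put

$$t_j=4^{-j},\quad s_j=t_je,\quad r_j=t_j/16,\quad B_j=\mathbb B(s_j,4r_j),\quad I_j=[\tfrac34t_j,\tfrac54t_j].$$

Then $e^\ast(B_j)\subseteq I_j$.

**Construction.** Choose $\vartheta\in C^\infty(\mathbb R)$ with $\vartheta(0)=\vartheta'(0)=0$, $|\vartheta'|\le\frac14$ and $\vartheta''\ge0$, such that $\vartheta''$ vanishes exactly on the closed set $\{0\}\cup\bigcup_jI_j$. Let $\Lambda_j$ be the affine function that equals $\vartheta$ on $I_j$. Since $\vartheta>\Lambda_j$ off $I_j$, compactness gives $b_j>0$ with

$$\vartheta\ge\Lambda_j+b_j\quad\text{on }\bigcup_{i\ne j}I_i.$$

Apply Lemma 3.3 with $\varepsilon_j=\min\{b_j,t_j^{\,j},1/20\}$ to obtain $\xi_j,R_j,\psi_j,g_j,h_j,K_j$.

Let $\chi\in C^\infty(\mathbb R)$ equal $1$ on $[\frac34,\frac54]$ and have support in $(\frac12,2)$. Define

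$$\phi(x)=\vartheta(e^\ast(x))+\sum_j\chi\Big(\frac{e^\ast(x)}{t_j}\Big)\,r_j\,\psi_j\Big(\frac{x-s_j}{r_j}\Big),\qquad G(x)=\sup_j\big[\Lambda_j(e^\ast(x))+g_j(x-s_j)\big].$$

On a bounded set, the $k$-th derivative of the $j$-th summand is $O(\varepsilon_jt_j^{-k-1})$. Each summand vanishes near $0$. Hence $\phi\in C^\infty$, $\phi(0)=0$ and $\nabla\phi(0)=0$.

The function $G$ is finite, convex and $\frac3{10}$-Lipschitz. On $B_i$ its supremum is attained at $j=i$, because $g_j(x-s_j)\le\varepsilon_j\le b_j$ there. Consequently $H:=\ell+\phi-G$ satisfies

$$H(s_j+r_ju)=r_jh_j(u)\qquad(\|u\|\le4).\tag{3.6}$$

Taking $u=0$ and $j\to\infty$ gives $H(0)=0$.

Let $\pi:X\to X/Z$ be the quotient map, and put

$$Y=(X/Z)\times\mathbb R,\qquad f(x)=(\pi x,\ \ell(x)+\phi(x)),\qquad\mathcal F(x)=\{0\}\times(-\infty,-G(x)].$$

The graph of $\mathcal F$ is closed and convex, and $(f+\mathcal F)(x)=\{\pi x\}\times(-\infty,H(x)]$.

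If $X$ has the approximation property, take all $g_j=0$. Then omit the term $\vartheta\circ e^\ast$ from $\phi$, and put $G=0$ and $\mathcal F=\{0\}$. In this case $f=(\pi,H)$, and (3.6) still holds.

**Regularity.** Near $0$ the function $H$ is Lipschitz and increases along $w$ at rate at least $\frac12$. Let $x,y,y'$ be small, with $y=(y_1,y_2)\in(f+\mathcal F)(x)$. Choose $v$ with $\pi v=y_1'-y_1$ and $\|v\|\le2\|y_1'-y_1\|$. By the intermediate value theorem there is $s=O(\|y'-y\|)$ with

$$H(x+v+sw)=H(x)+y_2'-y_2.$$

Since $\pi w=0$, we get $y'\in(f+\mathcal F)(x+v+sw)$ in both cases. So the problem is regular.

**Failure of Step 2.** Put $x_j=s_j-r_j\xi_j$. This is an interior point of $B_j$, on which $f$ is a polynomial of degree at most two. Hence $T_{x_j}=f+\mathcal F$ on $B_j$. Write a vector $d$ with $\|d\|\le3r_j$ as $d=r_j(\xi_j+u)$. By (3.6), $d\in\mathcal D(x_j)$ if and only if $u\in Z$ and $h_j(u)\ge0$, with equality required when $\mathcal F=\{0\}$. By (3.3), every $d\in\mathcal D(x_j)$ therefore has $\|d\|>r_jR_j$.

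On $\mathbb B(0,4)$ the function $\psi_j-g_j$ has Lipschitz constant at most $10\varepsilon_j\le\frac12$. So if $u\in K_j$ and $|h_j(u)|\le\frac12$, then $h_j(u+sw)=0$ for some $0<s\le2|h_j(u)|$. This gives an element of $\mathcal D(x_j)$ of norm at most $r_j(R_j+2|h_j(u)|)$. By (3.3), $\rho(x_j)=r_jR_j$, and this value is not attained. ∎

Say that $X$ *admits exact steps* if the conclusion of Theorem 3.2 holds for every regular problem on $X$ with convex graph. By Theorems 3.2 and 3.4, **$X$ admits exact steps if and only if it is reflexive and has property (Q).**

**Corollary 3.5.**

(a) *The space $\ell^q$ admits exact steps if and only if $1<q<\infty$.*

(b) *Let $U\subset\mathbb R^N$ be nonempty, bounded and open. Each of $L^q(0,1)$, the real Schatten class $S^q$ over $\ell^2$, and $W^{1,q}(U)$ with the norm $(\|u\|_q^q+\sum_i\|\partial_iu\|_q^q)^{1/q}$ admits exact steps if and only if $1<q\le2$.*

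(c) *A space admits exact steps under every equivalent norm if and only if it is reflexive and all its quadratic forms are weakly sequentially continuous.*

*Proof.* The spaces in (a) and (b) are reflexive exactly when $1<q<\infty$. Let $1<q\le2$, and note that $W^{1,q}(U)$ embeds isometrically in an $L^q(\mu)$. Since $P(x+y)+P(x-y)=2P(x)+2P(y)$, Lemma 2.5(d) shows that the continuous function $\|\cdot\|^2+P$ is convex for $\|P\|\le q-1$. This gives (Q).

Let $2<q<\infty$. On $\ell^q$, the operator $x\mapsto\hat P(x,\cdot)$ is compact by Lemma 2.5(c). So every quadratic form is weakly sequentially continuous, and (Q) holds.

For these $q$, each space in (b) has a unit vector $\xi$, a sequence $u_n\rightharpoonup0$ and a form $P$ with

$$\|\xi+su_n\|^q=1+|s|^q\|u_n\|^q,\qquad\lim_nP(u_n)>0.$$

- In $L^q$, take $\xi$ supported in $(\frac12,1)$, Rademacher functions $u_n$ on $(0,\frac12)$, and $P(u)=\int u^2$.
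- In $S^q$, take the matrix units $\xi=E_{11}$ and $u_n=E_{2,n+1}$, and $P(A)=\sum_iA_{2i}^2$.
- In $W^{1,q}$, take nonzero test functions $\xi,\zeta$ with disjoint supports, $u_n(t)=n^{-1}\zeta(t)\sin nt_1$, and $P(u)=\int(\partial_1u)^2$.

Then $\|\xi+su_n\|^2-1=O(|s|^q)=o(s^2)$ uniformly in $n$. For every $c>0$, the form $cP$ therefore satisfies (2.1) along a subsequence of $(su_n)$ when $s\neq0$ is small. So (Q) fails.

In (c), weak sequential continuity of all forms gives (Q) for every equivalent norm. Conversely, reflexivity is necessary by Theorem 3.4. If some form is not weakly sequentially continuous, there are $P$ and $u_n\rightharpoonup0$ with $P(u_n)\to1$. Choose unit elements $\xi\in X$ and $\xi^\ast\in X^\ast$ with $\xi^\ast(\xi)=1$, and put $|x|=\max\{\|x\|,2|\xi^\ast(x)|\}$. For small $s$ we have $|\xi+su_n|\to|\xi|$. By (2.1), this norm fails (Q). ∎

**Remark 3.6.** Convexity of the graph cannot be dropped in any infinite-dimensional space. Take unit vectors $e_n$ at mutual distance at least $\frac12$, and let

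$$S=\{0\}\cup\big\{4^{-j}\big(e_1+\tfrac18(1+\tfrac1n)e_n\big):\ j,n\ge1\big\}.$$

This set is closed and contains no nearest point to any $4^{-j}e_1$. For $f(x)=x$ and $\mathcal F\equiv-S$ we have $(f+\mathcal F)^{-1}(y)=y+S$, so the problem is regular at $0$, while $\mathcal D(x)=S-x$. In finite dimensions no convexity is needed, since $\mathcal D(x)$ is closed and nonempty.

### 3.3. Failure at every starting point

Theorem 3.4 gives only a sequence of bad starting points. We now show that all nearby non-solutions can be bad. We use the form

$$P_0(x)=\int_0^1x(t)^2\,dt-\int_0^1\Big(\int_0^tx(s)\,ds\Big)^2dt,$$

which is suggested by Bolza's classical example of non-attainment in the calculus of variations. It has two properties that we need. First, $P_0(x)<\int_0^1x^2$ unless $x=0$ almost everywhere on $(0,1)$. Second, the Rademacher functions $\sigma_n$ on $(0,1)$ satisfy $P_0(\sigma_n)\to1$.

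**Theorem 3.7.** *Let $2<q<\infty$, $X=L^q(0,2)$ and $\ell(x)=\int_1^2x$. There are $z_0>0$ and a real $C^3$ function $f$ on $\Omega=\{x:|\ell(x)|<z_0\}$ such that*

(a) *$f^{-1}(0)=\ker\ell$, and $(f,\{0\},0)$ is a regular problem;*

(b) *for every $x\in\Omega$ with $f(x)\ne0$, the set $\mathcal D(x)$ is nonempty and has no element of least norm.*

*For $q=3$ and $q=4$, the function $f$ is real analytic.*

*Proof.* Define $\alpha>2$ by $\frac1\alpha+\frac1q=\frac12$, and let $n_0(\tau)=\tau(1+|\tau|^\alpha)^{-1/2}$. Since $n_0'(0)=1$, the relation

$$z=\int_0^\tau(1+|s|^\alpha)\,n_0'(s)\,ds$$

defines a $C^2$ diffeomorphism $z\mapsto\tau(z)$ on some interval $(-z_0,z_0)$, with $\tau(0)=0$. Put

$$N(z)=n_0(\tau),\qquad b(z)=\tau|\tau|^{\alpha-2}(1+|\tau|^\alpha)^{-1/2},\qquad\varphi(z)=N(z)\exp\int_0^zb.$$

Then $N'=(1+|\tau|^\alpha)^{-1}=N^2/\tau^2$ and $N'+Nb=1$. Hence $\varphi'=\exp\int_0^zb$. Since $\alpha>2$, the function $b$ is $C^1$, so $\varphi$ is $C^3$. For $z\ne0$,

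$$(\log|\varphi|)'=1/N,\qquad(\log|\varphi|)''=-1/\tau^2.\tag{3.7}$$

Define

$$f(x)=\varphi(\ell(x))\,e^{-P_0(x)/2}.$$

This function is $C^3$, vanishes exactly on $\ker\ell$, and has $\nabla f(0)=\ell$. Near $0$ it increases along $\mathbf 1_{(1,2)}$ at rate at least $\frac12$, and its second derivative is Lipschitz. This proves (a). For $q=3,4$ we have $\alpha=6,4$, and all the functions above are analytic.

Fix $x\in\Omega$ with $z=\ell(x)\ne0$, and evaluate $\tau$ and $N$ at $z$. With $V=\log|f|$ we have $\nabla f=f\,\nabla V$ and $\nabla^2f=f\,(\nabla V\otimes\nabla V+\nabla^2V)$. Completing the square and using (3.7) gives

$$\frac{2f_x(x+d)}{f(x)}=1+\Big(1+\frac{\ell(d)}N-\hat P_0(x,d)\Big)^2-\frac{\ell(d)^2}{\tau^2}-P_0(d).\tag{3.8}$$

Put $\rho_0=|\tau|(1+|\tau|^\alpha)^{-1/\alpha}$. We show that $\rho(x)=\rho_0$ and that this value is not attained.

Let $d\in\mathcal D(x)$. By (3.8), and by Hölder's inequality with the conjugate exponents $\alpha/2$ and $q/2$,

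$$1\le\frac{\ell(d)^2}{\tau^2}+P_0(d)\le\frac{\|d\|_{L^q(1,2)}^2}{\tau^2}+\|d\|^2_{L^q(0,1)}\le(|\tau|^{-\alpha}+1)^{2/\alpha}\|d\|^2=\frac{\|d\|^2}{\rho_0^2}.$$

If $d$ does not vanish on $(0,1)$, the second inequality is strict. If it does, the third is strict, since $d\ne0$. Hence $\|d\|>\rho_0$.

Next put $\theta=|\tau|^{\alpha/2}(1+|\tau|^\alpha)^{-1/2}$ and

$$d_n=\theta\sigma_n\mathbf 1_{(0,1)}-N\mathbf 1_{(1,2)}.$$

Since $\alpha q/2=q+\alpha$,

$$\|d_n\|^q=\theta^q+|N|^q=|\tau|^q(1+|\tau|^\alpha)^{1-q/2}=\rho_0^q.$$

Moreover $\ell(d_n)=-N$, $P_0(d_n)\to\theta^2$ and $N^2/\tau^2+\theta^2=1$. Also $\hat P_0(x,d_n)\to0$, because $\sigma_n\rightharpoonup0$.

For fixed $s>1$, the right side of (3.8) at $d=sd_n$ therefore tends to

$$1+(1-s)^2-s^2=2-2s<0.$$

At $d=0$ it equals $2$. So for large $n$ the segment from $0$ to $sd_n$ meets $\mathcal D(x)$. Thus $\rho(x)\le s\rho_0$ for every $s>1$, which proves (b). ∎

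The same failure occurs for a cubic polynomial after an arbitrarily small change of a Hilbert norm.

**Example 3.8.** Let $\varepsilon>0$. On $X=\mathbb R\times L^2(0,1)$ consider

$$\|(z,y)\|=\max\Big\{|z|,\ \Big(\frac{z^2+\|y\|_2^2}{1+\varepsilon}\Big)^{1/2}\Big\},\qquad f(z,y)=z(1-P_0(y))+\varepsilon z^3.$$

The equation $f=0$ is regular at $0$, and its solutions near $0$ are the points with $z=0$. By symmetry it suffices to consider $z>0$. The model at $(z,y)$, evaluated at the step $(\zeta-z,v)$, equals

$$\zeta\big[1-P_0(y)-2\hat P_0(y,v)+3\varepsilon z(\zeta-z)\big]+z\big(\varepsilon z^2-P_0(v)\big).\tag{3.9}$$

Suppose that the step has norm at most $z$. Then $0\le\zeta\le2z$ and $\|v\|_2^2\le\varepsilon z^2+2z\zeta$, so $P_0(v)<\varepsilon z^2+2z\zeta$. For small $(z,y)$ the square bracket exceeds $2z^2$, and (3.9) is positive. Hence every element of $\mathcal D(z,y)$ has norm greater than $z$.

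On the other hand, (3.9) vanishes for $\zeta=0$ and $v=z\sqrt{\varepsilon/P_0(\sigma_n)}\,\sigma_n$. The norms of these steps tend to $z$. So no least-norm step exists at any non-solution point near $0$.

## 4. Conclusion

For regular problems on a real Banach space $X$, the assumption $\eta>1$ in the local theorem of [13] can be removed exactly as follows.

- For arbitrary $\mathcal F$ with closed graph, it can be removed if and only if $\dim X<\infty$.
- For $\mathcal F$ with closed convex graph, it can be removed if and only if $X$ is reflexive and has property (Q). The order of convergence is then at least $2+p$.
- For equations, the same criterion holds among spaces with the approximation property. We do not know whether that hypothesis can be omitted.

In $L^q(0,1)$ with $2<q<\infty$, least-norm Newton steps exist near every regular solution of an equation. For the second-order model, least-norm steps can fail to exist at every nearby non-solution point.
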